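# Safe Policy Iteration with Few Coefficients: Sharp Bounds on the Performance Dip

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy iteration moves from a policy to a target policy through their mixtures, using either one mixing coefficient or one per state. With one coefficient, the only route to a better target may cross policies that are much worse than both ends. With one per state, a route without such a dip always exists. We ask how many coefficients are needed when their layout is fixed before the reward is known, and we obtain an answer that is independent of the number of states. At a fixed discount factor, $m$ coefficients shared over disjoint regions have minimax dip $\Theta(1/m)$. If the regions may overlap, the minimax dip is $\exp(-\pi\sqrt m+O(\log m))$, and no convex policy class of dimension $m$ does better. The convex hull of $m$ suitable target policies attains the same rate. When both policies visit every state, polylogarithmically many coefficients suffice to reach a better target by updates that are all certified by the safe improvement bound. Finally, no fixed number of disjoint regions suffices for all discount factors, even if the reward is known.

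**Keywords:** Reinforcement Learning, Safe Policy Iteration, State Aggregation, Policy Mixtures, Rational Approximation

## 1. Introduction

In a Markov Decision Process (MDP, Puterman, 2014), a large change of policy is hard to assess with data from the current policy, because it changes which states are visited. Conservative Policy Iteration (Kakade and Langford, 2002) therefore approaches a target policy gradually, through convex combinations. Safe Policy Iteration (SPI, Pirotta et al., 2013; Metelli et al., 2021) chooses the combination by maximizing a lower bound on the improvement. Its unique-parameter version (USPI) has one mixing coefficient. Its per-state version (SSPI) has one for each state, and needs an advantage estimate for each of them. To reduce this cost, Metelli et al. (2021, Section 7) suggest grouping the states into regions, which gives a range of algorithms between the two.

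In this paper, we study what is lost along that range. Even one coefficient can represent the target. However, an algorithm that moves by safe updates cannot reach the target if every route to it passes through worse policies. We call the depth of the shallowest such valley the *performance dip*, and we determine how fast it decreases with the number of coefficients.

The closest line of research concerns the landscape of policy optimization. The set of occupancy measures is convex (e.g., Altman, 1999), and Zeng et al. (2023) used this fact to join any two policies by a path that has no dip for any reward. Their result needs a tabular policy, or a network whose first layer has width at least twice the number of states. Banijamali et al. (2019) showed that optimizing over the convex hull of given policies is NP-hard, and gave an efficient method for policies whose occupancy measures largely overlap.

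Another line of research studies state aggregation, both hard and soft (Singh et al., 1994). Russo (2023) bounds the suboptimality of stationary points when the action values are nearly constant on each region. We impose no condition on action values or on overlap, and we use a number of parameters that does not grow with the state space. To our knowledge, the trade-off between this number and the dip has not been studied.

Our tools come from approximation theory. Newman (1964) discovered that rational functions of degree $m$ approximate $|x|$ at a root-exponential rate, and Vyacheslavov (1975) identified the order $e^{-\pi\sqrt m}$. Related techniques give separable approximations of Cauchy kernels (Braess and Hackbusch, 2005; Beckermann and Townsend, 2017). We reduce the dip, from above and from below, to a weighted problem of this kind, and we solve it with factors that are valid probabilities.

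Writing $H=1/(1-\gamma)$ for the effective horizon, our contributions are:

1. an exact expression for the performance of a per-state mixture, which reduces the dip to the approximation of one function of two variables (Section 3);
2. for $m$ disjoint regions, a minimax dip between $\gamma H/(64m)$ and $\pi H^{3/2}/m$, and a proof that $\Omega(\log H/\log\log H)$ regions can be necessary even for a known reward (Section 4);
3. our main result: for $m$ overlapping regions or $m$ target policies, a minimax dip equal to $e^{-\pi\sqrt m}$ up to factors polynomial in $m$, $H$ and $1/\gamma$ (Section 5).

Section 2 gives the definitions, and Section 6 discusses the limits of the results. Three technical proofs are deferred to Appendix A.

## 2. Preliminaries

In this section, we fix the notation and state the problem. The symbol $\pi$ without a subscript always denotes the number $3.14\ldots$

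**Markov Decision Processes** We consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma,\mu)$ with rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu$. A stationary policy $\sigma$ has action values $Q^\sigma\in[0,H]$, normalized discounted state distribution $d^\sigma$, and performance $J^\sigma=H\sum_{s,a}d^\sigma(s)\sigma(a|s)\mathcal R(s,a)$. Let
$$A_\sigma^{\sigma'}(s)=\sum_a\big(\sigma'(a|s)-\sigma(a|s)\big)Q^\sigma(s,a),\qquad \mathbb A_\sigma^{\sigma'}=\sum_s d^\sigma(s)A_\sigma^{\sigma'}(s),$$
and $\|\sigma'-\sigma\|_\infty=\max_s\|\sigma'(\cdot|s)-\sigma(\cdot|s)\|_1$. We use the performance difference identity (Kakade and Langford, 2002),
$$J^{\sigma'}-J^\sigma=H\sum_s d^{\sigma'}(s)A_\sigma^{\sigma'}(s),\tag{1}$$
and the SPI bound (Metelli et al., 2021, Equation 14),
$$J^{\sigma'}-J^\sigma\ \ge\ H\,\mathbb A_\sigma^{\sigma'}-\frac{\gamma H^3}{2}\|\sigma'-\sigma\|_\infty^2.\tag{2}$$
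An update from $\sigma$ to $\sigma'$ is *certified* if the right-hand side of (2) is nonnegative.

**Policy Mixtures** An *instance* is an MDP without its reward, together with a starting policy $\pi_0$ and a target policy $\pi_1$. For $\alpha\in[0,1]^{\mathcal S}$, let
$$\pi_\alpha(\cdot|s)=(1-\alpha(s))\pi_0(\cdot|s)+\alpha(s)\pi_1(\cdot|s),\qquad J(\alpha)=J^{\pi_\alpha}.$$
We write $d_0,d_1$ and $J_0,J_1$ for the state distributions and performances of $\pi_0,\pi_1$. For $t\in[0,1]$, we set $J_t=(1-t)J_0+tJ_1$.

**Coefficient Classes** A *class* is a convex set $\mathcal C\subseteq[0,1]^{\mathcal S}$ containing the constant vectors $\mathbf 0$ and $\mathbf 1$. We consider three kinds of classes of *size* $m$. Each spans a linear space of dimension at most $m$.

- A *hard aggregation* contains the vectors that are constant on each region of a partition of $\mathcal S$ into at most $m$ regions. Updates toward $\pi_1$ with one coefficient per region never leave it.
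- A *soft aggregation* is $\{\Phi\beta:\beta\in[0,1]^m\}$, where $\Phi$ is an $|\mathcal S|\times m$ row-stochastic matrix of memberships. The algorithm updates the coefficients $\beta$.
- A *target hull* is the convex hull of $\mathbf 0$ and $m$ vectors, one of which is $\mathbf 1$. USPI with the corresponding $m$ targets never leaves it.

**Performance Dip** A *path* in $\mathcal C$ is a continuous map $t\mapsto\alpha_t$ from $[0,1]$ to $\mathcal C$ with $\alpha_0=\mathbf 0$ and $\alpha_1=\mathbf 1$. Its dip is $\min\{J_0,J_1\}-\min_tJ(\alpha_t)$. Let $\mathcal D(\mathcal C,\mathcal R)$ be the infimum of the dip over all paths in $\mathcal C$. The *minimax dip* at discount factor $\gamma$ is
$$\mathcal D_m=\sup_{\text{instances}}\ \inf_{\mathcal C\text{ of size }m}\ \sup_{\mathcal R}\ \mathcal D(\mathcal C,\mathcal R).$$
A superscript hard, soft or hull specifies the kind of class. Thus, the class may depend on the dynamics and on the two policies, and the path may also depend on the reward. This corresponds to laying out the coefficients first and estimating advantages afterwards.

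**Remark 1 (On Certified Updates).** Suppose that an update is certified, and shorten it by a factor $\theta\in[0,1]$. The two terms on the right of (2) are multiplied by $\theta$ and $\theta^2$, so the shorter update is also certified. Hence a sequence of certified updates from $\pi_0$ to $\pi_1$ traces a path with no dip. If $\mathcal D(\mathcal C,\mathcal R)>0$, no such sequence exists in $\mathcal C$, however the coefficients are selected.

## 3. Bound on the Performance of a Mixture

In this section, we show that the dip is controlled by one number per state,
$$q(s)=\frac{d_1(s)}{d_0(s)+d_1(s)},$$
with $q(s)=1/2$ if the denominator vanishes. For $t,q,z\in[0,1]$, define $n(t,q)=tq+(1-t)(1-q)$ and the *residual*
$$\psi(t,q,z)=(1-t)(1-q)z-tq(1-z)=n(t,q)\,z-tq.$$
The residual lies in $[-1,1]$ and is symmetric in $t$ and $q$. It is 1-Lipschitz in each of them, since
$$\partial_q\psi=-\big[(1-t)z+t(1-z)\big].\tag{3}$$

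**Lemma 1.** *For every reward, every $\alpha\in[0,1]^{\mathcal S}$ and every $t\in[0,1]$,*
$$J(\alpha)-J_t=H\sum_s\big(d_0(s)+d_1(s)\big)\,\psi\big(t,q(s),\alpha(s)\big)\,g_\alpha(s),$$
*where $g_\alpha(s)=\sum_a(\pi_1(a|s)-\pi_0(a|s))Q^{\pi_\alpha}(s,a)$. In particular,*
$$|J(\alpha)-J_t|\le 2H^2\max_s|\psi(t,q(s),\alpha(s))|.$$

**Proof** Apply (1) with $\sigma=\pi_\alpha$, first to $\sigma'=\pi_0$ and then to $\sigma'=\pi_1$:
$$J_0-J(\alpha)=-H\sum_sd_0(s)\alpha(s)g_\alpha(s),\qquad J_1-J(\alpha)=H\sum_sd_1(s)(1-\alpha(s))g_\alpha(s).$$
Combining these with weights $1-t$ and $t$ gives the identity. The inequality follows from $|g_\alpha|\le H$. ■

For $t\in(0,1)$, the residual vanishes at
$$\alpha^*(t,q)=\frac{tq}{n(t,q)}=\frac{x}{x+y},\qquad\text{where } x=\frac t{1-t},\quad y=\frac{1-q}{q}.\tag{4}$$
The coefficients $\alpha^*(t,q(s))$ therefore have performance exactly $J_t$. This is the occupancy-measure path used by Zeng et al. (2023). States with $q(s)=1$ can be switched at the start, and states with $q(s)=0$ at the end, at no cost. The path needs a different coefficient for every value of $q$.

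The next lemma shows that a reward can expose any residual.

**Lemma 2.** *For all $q_1,\dots,q_N\in(0,1)$ there is an instance with two actions and states $s_0,s_1,\dots,s_N,s_\varnothing$ that has the following property. Let $\mathcal C$ be a class, and suppose that $t\in(0,1)$, $v\in[-1,1]^N$ and $\xi>0$ satisfy*
$$\sum_{i=1}^Nv_i\,\psi(t,q_i,\alpha(s_i))\le-\xi\qquad\text{for all }\alpha\in\mathcal C.$$
*Then some reward has $J_0=J_1=H/2$ and $\mathcal D(\mathcal C,\mathcal R)\ge\gamma H\xi/(4N)$.*

**Proof** Policy $\pi_0$ always plays action 0, and $\pi_1$ always plays action 1. The process starts in $s_0$. From there it moves to $s_i$ with probability $(1-q_i)/N$ under action 0 and $q_i/N$ under action 1. The remaining probability goes to $s_\varnothing$. All states other than $s_0$ lead back to $s_0$.

All rewards equal $1/2$, except
$$\mathcal R(s_i,1)=\frac12+\frac{v_i}2\quad(1\le i\le N),\qquad \mathcal R(s_0,1)=\frac12-\frac{\gamma}{2N}\sum_iv_iq_i.$$
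Under $\pi_\alpha$, state $s_i$ follows $s_0$ with probability $n(\alpha(s_0),q_i)/N$. Summing over the cycles of length two gives
$$J(\alpha)=\frac H2+\frac{\gamma}{2N(1-\gamma^2)}\sum_iv_i\,\psi\big(\alpha(s_0),q_i,\alpha(s_i)\big).$$
The sum vanishes at $\alpha=\mathbf 0$ and $\alpha=\mathbf 1$. Every path contains a point with $\alpha(s_0)=t$, where the sum is at most $-\xi$. Finally, $1/(1-\gamma^2)\ge H/2$. ■

**Remark 2 (On Strictly Better Targets).** The equality $J_0=J_1$ is not essential. Let $D$ be the dip in Lemma 2. Add $D/(2H)$ to $\mathcal R(s_0,1)$, and then halve all rewards. The target is now better by at least $D/8$, and the dip is still at least $D/4$.

## 4. Disjoint Regions

In this section, we analyze hard aggregation. We first determine the dependence on $m$, and then examine the roles of the horizon and of the reward.

### 4.1 Minimax Dip

**Theorem 3.** *For all $m\ge1$,*
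$$\frac{\gamma H}{64m}\le\mathcal D_m^{\rm hard}\le\frac{\pi H^{3/2}}m.$$
*For the upper bound, a single path satisfies $|J(\alpha_t)-J_t|\le\pi H^{3/2}/m$ for all $t$ and all rewards.*

**Proof** *Lower bound.* Use Lemma 2 with $N=2m$ and $q_i=(i-\frac12)/N$. Given a partition, pair up the states $s_1,\dots,s_N$ within each region. At most $m$ states remain unpaired, so there are at least $m/2$ pairs. In each pair, set $v_i=1$ at the larger $q_i$ and $v_i=-1$ at the smaller. Set $v_i=0$ elsewhere.

Since $\psi(\frac12,q,z)=(z-q)/2$ and paired states share their coefficient, each pair contributes at most $-1/(2N)$. The hypothesis of Lemma 2 holds with $t=1/2$ and $\xi=1/8$.

*Upper bound.* Write $q(s)=\sin^2\varphi(s)$ and let $h=\pi/(4m)$. Split $[0,\pi/2]$ into $m$ intervals of length $2h$, and group the states by the interval containing $\varphi(s)$. Let $\varphi'(s)$ be its midpoint and $q'=\sin^2\varphi'$. Since $\sin2\varphi'\ge\sin 2h\ge h$,
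$$|q-q'|=|\sin(\varphi-\varphi')|\sin(\varphi+\varphi')\le h(\sin2\varphi'+h)\le4h\sqrt{q'(1-q')}.\tag{P.1}$$
The path is $\alpha_t(s)=\alpha^*(t,q'(s))$.

Fix $t\in(0,1)$ and let $\bar\alpha(s)=\alpha^*(t,q(s))$. By Lemma 1, $J(\bar\alpha)=J_t$ for every reward. Taking indicator rewards shows that $\pi_{\bar\alpha}$ has state distribution $(d_0+d_1)\,n(t,q)$.

Generate an episode as follows. At each step, a coin decides whether to act with $\pi_0$ or $\pi_1$, and after acting the episode stops with probability $1-\gamma$. The performance is $H$ times the expected reward of the last step. By the chain rule, the Kullback–Leibler divergence between the laws of the episode, coins included, under $\bar\alpha$ and $\alpha_t$ is
$$\mathrm{KL}=H\sum_s\big(d_0(s)+d_1(s)\big)\,n(t,q(s))\,\mathrm{kl}\big(\bar\alpha(s),\alpha_t(s)\big),$$
where $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ is the Bernoulli divergence.

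With $n=n(t,q)$ and $n'=n(t,q')$, we have
$$\bar\alpha-\alpha_t=\frac{t(1-t)(q-q')}{nn'},\qquad\alpha_t(1-\alpha_t)=\frac{t(1-t)q'(1-q')}{n'^2}.$$
Using $n\ge t(1-t)$ and (P.1),
$$n\,\mathrm{kl}(\bar\alpha,\alpha_t)\le\frac{t(1-t)}{n}\cdot\frac{(q-q')^2}{q'(1-q')}\le16h^2=\frac{\pi^2}{m^2}.$$
Thus $\mathrm{KL}\le2H\pi^2/m^2$. Pinsker's inequality gives $|J(\alpha_t)-J_t|\le H\sqrt{\mathrm{KL}/2}\le\pi H^{3/2}/m$. ■

The $m^{-2}$ information loss from quantizing a binary posterior is known in coding theory (Kartowsky and Tal, 2019). If one path must serve all rewards, the resulting power of $H$ is optimal, as we prove in Appendix A.1.

**Theorem 4.** *For all $H\ge4$ and $m\ge1$ there is an instance in which every path in every hard aggregation of size $m$ has, for some reward, a dip of at least $\min\{H,H^{3/2}/m\}/12000$.*

### 4.2 Regions Chosen for a Known Reward

One may hope that a few regions suffice when they are tailored to the reward. The next result shows that almost the whole return can still be lost.

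**Theorem 5.** *For all $m\ge1$ and $\epsilon\in(0,1/3)$ there is $H_0=(m/\epsilon)^{O(m)}$ such that the following holds whenever $H\ge H_0$. There are an instance and a reward with $J_0,J_1\ge(1-2\epsilon)H$, in which every path in every hard aggregation of size $m$ contains a point with $J(\alpha)\le\epsilon H$.*

**Proof** Set
$$\ell=m+1,\quad M=\lceil m^2\ell\log(1/\epsilon)\rceil,\quad\eta=\frac{\epsilon}{M\ell},\quad Z=\frac4{\eta^2},\quad H_0=\frac{M\ell Z^\ell}\epsilon.$$
The agent crosses $M$ corridors in sequence. Each has cells $1,\dots,\ell$, is entered at a uniformly random cell, and can be left at either end. After the last corridor comes an absorbing goal with reward 1. All other rewards are 0.

Action 0 moves left. In cell $i$, action 1 moves right with probability $Z^{-i}$ and otherwise stays. Independently, each move to the left or right is fatal with probability $\eta$, and then leads to an absorbing failure state. Policies $\pi_0$ and $\pi_1$ always play 0 and 1, respectively.

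Either policy needs at most $M\ell$ moves. Without failures, it reaches the goal at a time $\tau$ with $\mathbb E\tau\le M\ell Z^\ell$. Since $\gamma^\tau\ge1-\tau/H$, its performance is at least $H(1-M\ell\eta-\mathbb E\tau/H)\ge(1-2\epsilon)H$.

Now fix a partition. Each corridor has two cells $i<j$ in the same region. There are at most $m^2$ choices of this region and of $i$, so at least $M/m^2$ corridors share one choice. At some point of any path, the coefficient $z$ of that region satisfies $z/(1-z)=Z^{i+1/2}$.

At this point, consider one of those corridors. A move from cell $i$ goes left with probability at most $Z^{-1/2}$. A move from cell $j$ goes right with probability at most $Z^{i+1/2-j}\le Z^{-1/2}$. An agent in $\{i,\dots,j\}$ therefore leaves this interval alive with probability at most
$$\sum_{k\ge0}(1-\eta)^kZ^{-1/2}=\frac12.$$
The corridor is entered in this interval with probability at least $2/\ell$. Hence the goal is reached with probability at most $(1-1/\ell)^{M/m^2}\le\epsilon$. ■

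For fixed $\epsilon$, avoiding this loss in all MDPs thus requires $\Omega(\log H/\log\log H)$ regions.

## 5. Overlapping Regions and Auxiliary Targets

In this section, we prove the main result. Throughout, we write
$$L=\pi\sqrt m,\qquad\delta=\delta_m=10^3\,m^{5/2}e^{-L}.$$
Lemmas 6 and 10 are versions of classical estimates from rational approximation (Newman, 1964; Vyacheslavov, 1975). Appendix A.2 proves them in the form we need.

### 5.1 Upper Bound

**Lemma 6.** *There are $a_1,\dots,a_{2m}>0$ such that $B(x)=\prod_{j=1}^{2m}\frac{x-a_j}{x+a_j}$ satisfies, for all $x>0$,*
$$\max\{|B(x)|,\ x|B'(x)|\}\le\frac\delta4\Big(x+\frac1x\Big).$$

From these $2m$ zeros we obtain an approximation of (4) with only $m$ terms, whose factors are probabilities.

**Lemma 7.** *Suppose that $\delta<1/2$. There are continuous functions $w_j,\beta_j:[\delta,1-\delta]\to[0,1]$, for $j=1,\dots,m$, with $\sum_jw_j=1$ and each $\beta_j$ increasing, such that $G(t,q)=\sum_jw_j(q)\beta_j(t)$ satisfies*
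$$|\psi(t,q,G(t,q))|\le6\delta\qquad\text{for all }t,q\in[\delta,1-\delta].$$

**Proof** Let $p(x)=\prod_j(x+a_j)$, so that $B(x)=p(-x)/p(x)$, and define
$$F(x)=\frac{1-B(x)}{1+B(x)}=\frac{p(x)-p(-x)}{p(x)+p(-x)}.$$
This is the form of Newman's approximation to the sign function. It is odd, vanishes at infinity, and has a denominator of degree $2m$.

On the imaginary axis, $F(\mathrm i\lambda)=\mathrm i\tan\vartheta(\lambda)$, where $\vartheta(\lambda)=\sum_j\arctan(\lambda/a_j)$ increases from $0$ to $m\pi$ on $[0,\infty)$. The poles of $F$ are therefore the $2m$ points $\pm\mathrm i\lambda_j$ with $\vartheta(\lambda_j)=(j-\frac12)\pi$. They are simple, with residues $1/\vartheta'(\lambda_j)>0$. Hence
$$F(x)=\sum_{j=1}^m\frac{c_jx}{x^2+\lambda_j^2},\qquad c_j>0.$$

With $x=t/(1-t)$ and $y=(1-q)/q$, set
$$w_j(q)=\frac{c_jy}{(y^2+\lambda_j^2)F(y)},\qquad\beta_j(t)=\frac{x^2}{x^2+\lambda_j^2}.$$
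These functions take values in $[0,1]$, the $w_j$ sum to one, and each $\beta_j$ is increasing. By continuity, it suffices to bound the residual for $x\ne y$. Partial fractions give
$$G(t,q)=\frac{x^2F(y)-xyF(x)}{(x^2-y^2)F(y)}=\frac x{x+y}-\frac{xy}{(x+y)F(y)}\cdot\frac{F(x)-F(y)}{x-y}.$$
Since $n(t,q)=(x+y)/((1+x)(1+y))$, it follows that
$$\psi(t,q,G(t,q))=-\frac{xy}{(1+x)(1+y)F(y)}\cdot\frac{F(x)-F(y)}{x-y}.\tag{P.2}$$

Both $x$ and $y$ lie in $[\delta,1/\delta]$, where Lemma 6 gives $|B|\le1/2$. On this interval, therefore, $F\ge1/3$ and
$$|F'(u)|=\frac{2|B'(u)|}{(1+B(u))^2}\le2\delta(1+u^{-2}).$$
Integrating, the difference quotient in (P.2) is at most $2\delta(1+1/(xy))$ in absolute value. We conclude that
$$|\psi(t,q,G(t,q))|\le6\delta\,\frac{1+xy}{(1+x)(1+y)}\le6\delta.\qquad■$$

The symmetry of the residual lets us use this factorization in two ways. Placing the weights $w_j$ on the states gives a soft aggregation. Placing them on the path parameter gives a target hull.

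**Theorem 8.** *Every instance has a soft aggregation of size $m$ and a target hull of size $m+1$, each containing a path with $|\psi(t,q(s),\alpha_t(s))|\le9\delta_m$ for all $t$ and $s$. Consequently, for all $t\in[0,1]$ and all rewards,*
$$|J(\alpha_t)-J_t|\le18H^2\delta_m.$$

**Proof** If $\delta\ge1/9$, take $\alpha_t=t\mathbf 1$. Otherwise, let $\tilde q(s)$ be the point of $[\delta,1-\delta]$ nearest to $q(s)$. For $t\in[\delta,1-\delta]$, define the path as follows.

- For the soft aggregation, take $\Phi(s,j)=w_j(\tilde q(s))$ and $\alpha_t(s)=G(t,\tilde q(s))$.
- For the target hull, take the targets $\mathbf 1$ and $\theta_j(s)=\beta_j(\tilde q(s))$, and let $\alpha_t(s)=\sum_jw_j(t)\theta_j(s)=G(\tilde q(s),t)$.

In both cases, Lemma 7 and the symmetry and Lipschitz properties of $\psi$ give $|\psi(t,q(s),\alpha_t(s))|\le7\delta$.

For $t<\delta$, let $\alpha_t=(t/\delta)\alpha_\delta$. Since $\psi(0,q,z)=(1-q)z$, in every state
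$$|\psi(t,q,\alpha_t)|\le\delta+\psi(0,q,\alpha_t)\le\delta+\psi(0,q,\alpha_\delta)\le2\delta+|\psi(\delta,q,\alpha_\delta)|\le9\delta.$$
For $t>1-\delta$, interpolate linearly between $\alpha_{1-\delta}$ and $\mathbf 1$, and argue in the same way with $\psi(1,q,z)=-q(1-z)$. Both end pieces lie in the class by convexity. Lemma 1 gives the last claim. ■

When both policies visit every state, we can turn this path into a sequence of strictly improving, certified updates.

**Corollary 9.** *Suppose that $q(s)\in[\rho,1-\rho]$ for all $s$, with $\rho>0$, and let $\kappa\in(0,1]$. Set $I=\lceil64H^3/(\kappa\rho^2)\rceil$, and choose $m=O(\log^2(H/(\kappa\rho)))$ such that $\delta_m\le\kappa/(144H^2I)$. Consider the points $\alpha_0,\alpha_{1/I},\dots,\alpha_1$ of either path in Theorem 8. For every reward with $J_1-J_0\ge\kappa$, the right-hand side of (2) is at least $\kappa/(2I)$ at each of the $I$ updates.*

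**Proof** Let $h=1/I$. Since $n(t,q)\ge\min\{q,1-q\}\ge\rho$, we have
$$|\alpha_t(s)-\alpha^*(t,q(s))|\le\frac{9\delta}\rho,\qquad|\partial_t\alpha^*|=\frac{q(1-q)}{n^2}\le\frac1\rho.$$
As $18\delta\le h$, consecutive coefficient vectors differ by at most $2h/\rho$ in each state. Consecutive policies $\sigma,\sigma'$ thus satisfy $\|\sigma'-\sigma\|_\infty\le4h/\rho$. The penalty term $E$ in (2) is at most $8H^3h^2/\rho^2\le\kappa h/8$.

Applying (2) to the reward $1-\mathcal R$ gives $H\mathbb A_\sigma^{\sigma'}\ge J^{\sigma'}-J^\sigma-E$. By Theorem 8,
$$H\mathbb A_\sigma^{\sigma'}-E\ \ge\ \kappa h-36H^2\delta-2E\ \ge\ \frac{\kappa h}2.\qquad■$$

Assumption 1 of Metelli et al. (2021) bounds all state probabilities below by $\Delta_d>0$. It implies the hypothesis of Corollary 9 with $\rho=\Delta_d/2$.

**Remark 3 (On the Required Information).** The functions $w_j$ and $\beta_j$ depend only on $m$. The instance enters only through $q(s)$, the posterior probability that a state was sampled from $d_1$ rather than $d_0$ under equal priors. If an estimate $\widehat q$ is used instead, Lemma 1 and (3) add at most $H^2\sum_s(d_0(s)+d_1(s))|\widehat q(s)-q(s)|$ to the performance bound of Theorem 8.

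### 5.2 Lower Bound

We now show that the exponent cannot be improved, even if the path is adapted to the reward. Let $\omega(x)=\sqrt x/(1+x)$.

**Lemma 10.** *There are distinct $x_1,\dots,x_{m+1}>0$ such that, for every $k$,*
$$\omega(x_k)\,|b_k|\ge\frac12e^{-L/2},\qquad\text{where } b_k=\prod_{j\ne k}\frac{x_k-x_j}{x_k+x_j}.$$

**Theorem 11.** *For every $m\ge1$ there is an instance with $m+3$ states and two actions in which every class $\mathcal C$ of dimension at most $m$ satisfies*
$$\sup_{\mathcal R}\mathcal D(\mathcal C,\mathcal R)\ge\frac{\gamma H}{32(m+1)^2}\,e^{-\pi\sqrt m}.$$

**Proof** Let $N=m+1$ and take the points of Lemma 10. Put
$$q_i=\frac1{1+x_i},\qquad t_k=\frac{x_k}{1+x_k},\qquad\omega_k=\omega(x_k),$$
and consider the instance of Lemma 2. Then
$$n_{ki}:=n(t_k,q_i)=\frac{x_k+x_i}{(1+x_k)(1+x_i)}\ge2\omega_k\omega_i,\qquad W_{ki}:=\alpha^*(t_k,q_i)=\frac{x_k}{x_k+x_i}.\tag{P.3}$$

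The restrictions of the vectors of $\mathcal C$ to $s_1,\dots,s_N$ span a space of dimension less than $N$. Choose $u\ne0$ such that $\sum_iu_i\alpha(s_i)=0$ for all $\alpha\in\mathcal C$. Normalize it so that $\max_i|u_i|/\omega_i=1$, and let $z=Wu$.

The Cauchy matrix with entries $1/(x_k+x_i)$ has an inverse with entries $4x_ix_k/((x_i+x_k)b_ib_k)$ (Schechter, 1959). Therefore
$$|(W^{-1})_{ik}|=\frac{4x_i}{(x_i+x_k)|b_ib_k|}\le\frac4{|b_ib_k|}.$$
From $u=W^{-1}z$ and Lemma 10, for every $i$,
$$\frac{|u_i|}{\omega_i}\le\sum_k\frac{4\,\omega_k|z_k|}{(\omega_i|b_i|)(\omega_k|b_k|)}\le16Ne^L\max_k\omega_k|z_k|.$$
Hence some index $k$ has $\omega_k|z_k|\ge e^{-L}/(16N)$.

For this $k$, set $v_i=2\omega_k\,\mathrm{sgn}(z_k)\,u_i/n_{ki}$. By (P.3), $|v_i|\le1$. For every $\alpha\in\mathcal C$,
$$\sum_iv_i\,\psi(t_k,q_i,\alpha(s_i))=2\omega_k\,\mathrm{sgn}(z_k)\sum_iu_i\big(\alpha(s_i)-W_{ki}\big)=-2\omega_k|z_k|\le-\frac{e^{-L}}{8N}.$$
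Lemma 2 concludes the proof. ■

Theorems 8 and 11 together give the main result.

**Theorem 12 (Minimax Dip).** *For all $m\ge1$ and $\gamma\in(0,1)$,*
$$\min\{\mathcal D_m^{\rm soft},\mathcal D_m^{\rm hull}\}\ge\frac{\gamma H\,e^{-\pi\sqrt m}}{32(m+1)^2},\qquad\max\{\mathcal D_m^{\rm soft},\mathcal D_{m+1}^{\rm hull}\}\le18000\,H^2m^{5/2}e^{-\pi\sqrt m}.$$
*Consequently, for either kind of class and fixed $\gamma$, the smallest size with minimax dip at most $\kappa$ is*
$$\Big(\frac1{\pi^2}+o(1)\Big)\log^2\frac1\kappa\qquad\text{as }\kappa\to0.$$
*Uniformly over $\gamma\ge1/2$ and $\kappa\in(0,1]$, this size is $\Theta(\log^2(H/\kappa))$.*

By Theorem 3, disjoint regions need size $\Theta(1/\kappa)$ at fixed $\gamma$.

**Remark 4 (Comparison with Zeng et al., 2023).** In the instance of Theorem 11, every stationary policy is a mixture $\pi_\alpha$. The lower bound therefore applies to every convex set of policies that contains $\pi_0$ and $\pi_1$. In such a set, a zero dip for all rewards can require dimension $|\mathcal S|-2$. A dependence on the number of states is thus unavoidable for exact connectivity in convex classes. Theorem 8 removes it, for a given pair of policies, at any positive tolerance.

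**Remark 5 (On the Target Space of USPI).** Metelli et al. (2021, Remark 6) observe that USPI may need exponentially many targets to represent all the policies available to SSPI. Far fewer are needed to connect the original targets. Given $k$ policies, apply Theorem 8 to each pair. After adding $O(k^2\log^2(2H/\kappa))$ targets, with $\kappa\le1$, the convex hull joins every pair by a path with dip at most $\kappa$ for all rewards.

## 6. Discussion and Conclusions

We have measured what is lost when SPI shares its mixing coefficients among states. The relevant similarity between states is the ratio of their visitation probabilities under the two policies. Disjoint regions quantize this ratio and have a dip of order $1/m$. Overlapping regions reach $e^{-\pi\sqrt m}$ up to polynomial factors, which is optimal among convex classes of the same dimension. We have not optimized the numerical constants, and we report no experiments.

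The upper bounds establish that a good route exists and give it explicitly in terms of $q$. They do not assert that maximizing the improvement bound at each step follows that route. The lower bounds concern coefficients that enter the policy linearly, as in SPI. They do not apply to nonlinear parametrizations such as (4) itself.

Two questions remain open. The first is the exact power of $H$ in the minimax dip when the path may depend on the reward. The second is the number of coefficients needed when the class is also tailored to the reward. For disjoint regions and a dip of $H/4$, Theorems 3 and 5 place this number between $\Omega(\log H/\log\log H)$ and $O(\sqrt H)$. For overlapping regions, Theorem 8 gives $O(\log^2H)$, and we do not know whether a constant number suffices.

## Appendix A. Additional Proofs and Derivations

### A.1 Proofs of Section 4

**Proof of Theorem 4** Let $N=2m$, $q_i=(i-\frac12)/N$ and $T=\lfloor H/4\rfloor$. Then $T\ge H/8$ and $\gamma^{2T}\ge1/2$. Policies $\pi_0$ and $\pi_1$ always play 0 and 1, respectively.

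*The instance.* There are $T$ rounds of two steps. Each round appends a pair $(i,b)\in\{1,\dots,N\}\times\{\pm1\}$ to a list $o$, which is stored in the state and is initially empty. Lists of length $T$ are absorbing.

A round starts in the entry state $o$, where the agent plays $a\in\{0,1\}$. An index $i$ is then drawn uniformly. With probability $(1-q_i)/2$ if $a=0$, or $q_i/2$ if $a=1$, the next state is the choice state $(o,i)$. There, action 1 appends $(i,+1)$, and action 0 appends $(i,b)$ with $b$ a fair sign. With the remaining probability, a sign $b$ with mean $-aq_i/(2-q_i)$ is drawn. The next state is then $(o,i,b)$, where both actions append $(i,b)$.

Under $\pi_\alpha$, this gives
$$\mathbb E[b\mid o,i]=\tfrac12\psi_{o,i},\qquad\psi_{o,i}:=\psi\big(\alpha(o),q_i,\alpha(o,i)\big).$$
In particular, the final list has the uniform law $P_0$ under both $\pi_0$ and $\pi_1$.

Fix a partition and a path. By continuity, the path contains a point $\alpha$ with
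$$\sum_{|o|<T}\gamma^{2|o|}P_0(o)\big(\alpha(o)-\tfrac12\big)=0,\tag{P.4}$$
where $P_0(o)$ is the probability of the prefix $o$. Let $P$ be the law of the list under $\pi_\alpha$. Let $\epsilon H$ be the maximum of $\min\{J_0,J_1\}-J(\alpha)$ over all rewards. We may assume that $\epsilon\le1/520$, since otherwise the claim holds.

*Two test rewards.* First, reward the indicator of a set of final lists. Then $J_0=J_1$, and maximizing over the set gives $\gamma^{2T}\,\mathrm{TV}(P,P_0)\le\epsilon$, where TV is the total variation distance. Thus $\mathrm{TV}(P,P_0)\le2\epsilon$.

Second, use the reward $\frac12-2(\alpha(o)-\frac12)(a-\frac12)$ in entry states and $\frac12$ elsewhere. By (P.4), $J_0=J_1=H/2$. Hence
$$\sum_{|o|<T}P(o)\big(\alpha(o)-\tfrac12\big)^2\le\frac H2-J(\alpha)\le8\epsilon T.$$
Call an entry state good if $\alpha(o)\in[\frac14,\frac34]$. Under $P$, the expected number of visited entry states that are not good is at most $128\epsilon T$.

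*Bias in a good round.* As in Theorem 3, the choice states following $o$ contain at least $m/2$ disjoint pairs, each within one region. If $o$ is good, (3) shows that the two residuals of each pair differ by at least $1/(4N)$. Therefore
$$\frac1{2N}\sum_i|\psi_{o,i}|\ge\frac1{64m}.\tag{P.5}$$

*Accumulating the bias.* Let $\theta=T^{-1/2}$ and $S_0=0$. If round $r$ starts at $o$ and appends $(i,b)$, define
$$X_r=b\,\mathrm{sgn}(\psi_{o,i})\,\mathrm{sgn}(\cos\theta S_{r-1}),\qquad S_r=S_{r-1}+X_r,$$
with $\mathrm{sgn}(0)=1$. Under $P_0$, the $X_r$ are independent fair signs. Thus $\mathbb E_{P_0}\sin\theta S_T=0$, and $\mathbb E_{P_0}\cos\theta S_r=\cos^r\theta\ge1/2$ for $r\le T$. It follows that $\mathbb E_P|\cos\theta S_r|\ge\frac12-2\epsilon$.

Iterating the identity $\sin\theta S_r=\cos\theta\,\sin\theta S_{r-1}+X_r\sin\theta\,\cos\theta S_{r-1}$ gives
$$\mathbb E_P\sin\theta S_T=\sin\theta\sum_{r=1}^T\cos^{T-r}\theta\ \mathbb E_P\Big[|\cos\theta S_{r-1}|\,\frac1{2N}\sum_i|\psi_{o_r,i}|\Big],$$
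where $o_r$ is the entry state of round $r$. All terms are nonnegative. Keeping only the good rounds and using (P.5),
$$\mathbb E_P\sin\theta S_T\ge\frac\theta2\cdot\frac12\cdot\frac{T(\frac12-130\epsilon)}{64m}\ge\frac{\sqrt T}{1024\,m}.$$
The left-hand side is at most $2\,\mathrm{TV}(P,P_0)\le4\epsilon$. Since $T\ge H/8$, we obtain $\epsilon\ge\sqrt H/(12000\,m)$. ■

### A.2 Proofs of Section 5

Both proofs use the function
$$\Lambda(v)=-\log|\tanh(v/2)|=2\sum_{k\ge1\text{ odd}}\frac{e^{-k|v|}}k,$$
for which $|x-a|/(x+a)=e^{-\Lambda(\log x-\log a)}$. It is even, and on $(0,\infty)$ it is decreasing and equal to its own inverse. Termwise integration gives, for $c>0$,
$$\int_{\mathbb R}\Lambda=\frac{\pi^2}2,\qquad\int_{\mathbb R}|v|\Lambda(v)\,dv\le\frac{\pi^2}2,\qquad\int_{\mathbb R}(\Lambda-c)_+=2\int_c^\infty\Lambda\le\frac{\pi^2}2e^{-c}.\tag{P.6}$$

**Proof of Lemma 6** The density $f(v)=\frac2{\pi^2}(L-|v|)_+$ has total mass $2m$. Split $[-L,L]$ into $2m$ intervals of mass one, choose $v_j$ in the $j$-th interval, and let $a_j=e^{v_j}$.

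The truncation $\bar\Lambda=\min\{\Lambda,\log L\}$ has total variation $2\log L$. Bounding the error on each interval by the oscillation there, we get for every $v$
$$\sum_j\bar\Lambda(v-v_j)\ge\int\bar\Lambda(u)f(v-u)\,du-2\log L.$$
Since $f\le2L/\pi^2$, (P.6) shows that replacing $\bar\Lambda$ by $\Lambda$ changes the integral by at most 1. Moreover, $f(v-u)\ge\frac2{\pi^2}(L-|v|-|u|)$, so (P.6) gives $\int\Lambda(u)f(v-u)\,du\ge L-|v|-1$. Hence
$$\sum_j\bar\Lambda(v-v_j)\ge L-|v|-2-2\log L.$$

Removing one term lowers the sum by at most $\log L$. With $x=e^v$, both $B(x)$ and every product of all but one of its factors are therefore at most $e^2L^3e^{-L}(x+1/x)$ in absolute value. The derivative of the $j$-th factor is $2a_j/(x+a_j)^2\le1/(2x)$. By the product rule,
$$\max\{|B(x)|,\ x|B'(x)|\}\le me^2L^3e^{-L}\Big(x+\frac1x\Big).$$
The claim follows from $e^2\pi^3<250$. ■

**Proof of Lemma 10** Choose $x_1,\dots,x_{m+1}>0$ to maximize
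$$\prod_k\omega(x_k)\prod_{j<k}\frac{|x_j-x_k|}{x_j+x_k}.$$
All factors are at most one, and $\omega$ vanishes at $0$ and at infinity. The maximum is therefore attained, and it is positive, so the points are distinct.

For each $k$, the point $x_k$ maximizes $\omega(x)\prod_{j\ne k}|x-x_j|/(x+x_j)$ over $x>0$. The logarithm of this maximum is at least the average of the logarithm over $x=e^v$, with $v$ uniform on $[-L,L]$. Using $\omega(e^v)\ge\frac12e^{-|v|/2}$ and (P.6),
$$\log\big(\omega(x_k)|b_k|\big)\ge-\log2-\frac L4-\frac m{2L}\cdot\frac{\pi^2}2=-\log2-\frac L2.\qquad■$$
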